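\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\polylog}{polylog}

\title{Robust Learning of Bayesian Networks \\ When the Given Structure Is Partly Wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
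\maketitle

\begin{abstract}
Robust algorithms for learning a fixed-structure Bayesian network from $\eps$-corrupted samples rely on the given graph being exactly right. We ask what happens when the graph is wrong at $k$ unknown nodes and we only want the conditional probabilities of the other nodes. Without corruption, the wrong nodes cost nothing. Without wrong nodes, the corruption costs $\Theta(\eps)$. We show that together they cost $\Theta(\eps k^{1/4})$, independently of the dimension, under the usual non-degeneracy assumptions on the correct nodes.

We also give efficient algorithms. In nearly-linear time, we can set aside $\tO(k/\eps)$ nodes and learn all remaining correct nodes to error $O(\eps\sqrt{\log(1/\eps)})$. With an additive overhead that is polynomial in $k$, $1/\eps$ and the logarithm of the dimension, we can learn every correct node to error $O(\eps^{0.99}k^{1/4})$. One of our subroutines gives a polynomial-time algorithm with optimal error for bounded-covariance mean estimation when both samples and coordinates are corrupted.
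\end{abstract}

\section{Introduction}

A Bayesian network describes a high-dimensional distribution by a directed acyclic graph and one conditional probability table per node. Much of its appeal comes from \emph{modularity}: each table describes a separate mechanism, which can be studied and reused on its own~\cite{Pea09}. The empirical estimator~\cite{Das97} respects this. It estimates the table of a node from the values of that node and its parents, so a modeling mistake elsewhere in the graph has no effect on the estimate.

The empirical estimator does not cope well with outliers. We use the standard model of corruption.

\begin{definition}[$\eps$-Corrupted Samples]
Draw $N$ independent samples from $P$. An adversary who knows $P$, the samples and the algorithm (but not its random bits) overwrites at most $\eps N$ of them. The result is an $\eps$-corrupted set of samples from $P$.
\end{definition}

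On a network with $d$ nodes, the adversary can force the empirical estimator to have total variation error of order $\eps\sqrt d$. Cheng, Diakonikolas, Kane and Stewart~\cite{CDKS18} achieved error $O(\eps\sqrt{\log(1/\eps)})$ in polynomial time, and Cheng and Lin~\cite{CL21} achieved it in nearly-linear time. These algorithms are not modular. They look for correlations that the graph does not explain, and blame every such correlation on outliers. A single missing edge produces an unexplained correlation in the \emph{good} samples, and the guarantee is then lost for all $d$ nodes.

Graphs are usually written down by experts or learned from data, so some mistakes should be expected. We model them as follows.

\begin{definition}[Sound and Faulty Nodes]
\label{def:model}
Let $H$ be a directed acyclic graph on $[d]$. A distribution $P$ on $\{0,1\}^d$ is \emph{$(k,c,\alpha)$-consistent} with $H$ if $P$ is a Bayesian network on some directed acyclic graph $H^\star$, and there is a set $A$ of at least $d-k$ nodes such that every $i\in A$
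\begin{itemize}
\item[(i)] has the same parents in $H$ and in $H^\star$, and
\item[(ii)] has all its conditional probabilities in $[c,1-c]$ and all its parental configurations of probability at least $\alpha$.
\end{itemize}
The nodes in $A$ are \emph{sound} and the others are \emph{faulty}. The algorithm is given $H$. It is not given $A$, $H^\star$, or a topological order of $H^\star$.
\end{definition}

For $k=0$ this is the setting of~\cite{CDKS18,CL21}. Faulty nodes may have any number of parents in $H^\star$ and arbitrary tables, so $P$ itself cannot be learned from polynomially many samples. We therefore charge the algorithm only for sound nodes. For an estimated table $q$ and $U\subseteq A$, let $P[q,U]$ be the network on $H^\star$ obtained from $P$ by replacing the tables of the nodes in $U$ with their estimates. The \emph{error} of $q$ is $\dtv(P,P[q,A])$. We sometimes let the algorithm \emph{withhold} a set $W$ of nodes, and then its error is $\dtv(P,P[q,A\setminus W])$.

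On clean data, the error of the empirical estimator does not depend on $k$. This leads to our question:

\begin{quote}
\em Can an estimator be both robust and modular? How much do $k$ faulty nodes hurt the estimates at the sound nodes when an $\eps$-fraction of the samples is corrupted?
\end{quote}

\subsection{Our Results and Contributions}

Robustness and modularity turn out to be incompatible, and we determine the loss up to a constant factor. Let $m$ be the size of the conditional probability table of $H$. In the two informal statements, $c$ and $\alpha$ are constants.\footnote{The notation $\tO(\cdot)$ hides factors polylogarithmic in $N$, $d$ and $1/\eps$.}

\begin{theorem}[informal statement]
\label{thm:informal-rate}
With $N=\tO(m/\eps^2)$ corrupted samples, error $O(\eps(k+1)^{1/4})$ is achievable without knowing $k$. For $d\ge 2k$, error $\Omega(\min\{1,\eps(k+1)^{1/4}\})$ is unavoidable with any number of samples.
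\end{theorem}

The lower bound holds when $H$ is empty and $H^\star$ has in-degree two, and it holds for algorithms that withhold up to $k/16$ nodes. The formal statements are Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{theorem}[informal statement]
\label{thm:informal-alg}
Suppose $k$ is given.
\begin{itemize}
\item[(a)] With $N=\tO(m/\eps^2)$ corrupted samples and time $\tO(Nd)$, we can achieve error $O(\eps\sqrt{\log(1/\eps)})$ while withholding $\tO(k/\eps)$ nodes.
\item[(b)] Fix an integer $\ell\ge1$. With $\mathrm{poly}(k,1/\eps,\log d)$ additional samples and time, we can achieve error $O(\eps^{1-1/(2\ell)}(k+1)^{1/4})$ while withholding nothing, or error $O(\eps^{1-1/(2\ell)})$ while withholding at most $4k$ nodes.
\end{itemize}
\end{theorem}

The formal statements are Theorems~\ref{thm:fast} and~\ref{thm:complete}. The case $k=0$ of part~(a) is the main result of~\cite{CL21}. In part~(b), the overhead is of lower order once $d$ exceeds a fixed polynomial in $(k+1)/\eps$.

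Two gaps remain on the computational side. The estimator of Theorem~\ref{thm:informal-rate} takes exponential time, and our polynomial-time algorithm loses a factor $\eps^{-1/(2\ell)}$ against it. In quasi-polynomial time and samples, the loss is $\sqrt{\log(1/\eps)}$. Also, part~(a) withholds $\tO(k/\eps)$ nodes, whereas $\Theta(k)$ is the right number when time is not an issue.

\paragraph{Our Contributions.}
The data can have many valid explanations, each with its own set of sound nodes, and one output has to be accurate for all of them. We show how to merge these explanations by solving a single concave program. This step is where the exponent $1/4$ comes from. For the fast algorithm, we design a spectral filter that removes samples and coordinates together, in time nearly linear in the number of nonzeros of its input.

The merging step also applies to mean estimation. Suppose an $\eps$-fraction of the rows and $k$ of the columns of a data matrix are arbitrary, and the rest has bounded covariance. We estimate the mean of the good columns to error $O(\sqrt\eps\,(k+1)^{1/4})$ in polynomial time, and this is optimal (Theorem~\ref{thm:mean}).

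\subsection{Related Work}

\paragraph{Robust Learning of Graphical Models.}
Efficient estimators with dimension-independent error originate in~\cite{DKKLMS16,LRV16}. They were extended to Bayesian networks in~\cite{CDKS18,CL21} and to Ising models in~\cite{DKSS21}. The closest work to ours is~\cite{CL21}. We reuse its iterative refinement of the table, as well as the expansion of samples introduced in~\cite{CDKS18}. These results, and agnostic guarantees such as those of~\cite{RBHKF25}, tolerate a wrong model to the extent that the data distribution is close to the model class. With one faulty node, $P$ can be at constant distance from every network on $H$. We know of no earlier bounds for the problem in Definition~\ref{def:model}.

\paragraph{Corrupted Coordinates.}
Mean estimation has been studied under corruption of individual entries~\cite{LPRT21}, under outliers combined with missing entries~\cite{HR21}, and under outliers combined with small perturbations of all samples~\cite{PP24}. In our setting, entire coordinates are unreliable, their identity is unknown, and error is measured on the others. Treating $k$ unreliable binary coordinates as ordinary data can raise the covariance to $\Theta(k)$, and bounded-covariance estimators then promise only $O(\sqrt{\eps k})$.

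\paragraph{Semi-Random Models and Sum-of-Squares.}
Recovering one well-behaved part of an otherwise arbitrary instance is the theme of~\cite{FK01,CSV17}. Our lower bound uses many planted solutions that meet pairwise in one point. Steinhardt~\cite{Ste17} used this idea for semi-random planted clique. Our relaxation builds on the sum-of-squares programs of~\cite{HL18,KSS18}. Choosing a maximally spread pseudo-distribution is an idea from list-decodable learning~\cite{KKK19,RY20}, and our objective is the proportional fairness criterion~\cite{Kel97}.

\paragraph{Fast Filters.}
Nearly-linear time robust mean estimation is due to~\cite{CDG19,DHL19}. We take the sketched scores and the soft removal of the highest-scoring samples from~\cite{DHL19}, and the use of Schatten norms as potentials from~\cite{JLT20,DKPP22}. The new part of our filter is the interaction between removing samples and removing coordinates.

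\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:overview} outlines the proofs and states two key lemmas. Section~\ref{sec:rate} determines the optimal error. Sections~\ref{sec:fast} and~\ref{sec:filter} give the nearly-linear time algorithm. Section~\ref{sec:sos} treats mean estimation and the withheld nodes.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Conditional Probability Tables.}
Let $\Gamma$ be the set of pairs $j=(i,a)$, where $i$ is a node and $a$ is an assignment to its parents in $H$, and let $m=|\Gamma|$. For a set $U$ of nodes, $\Gamma(U)$ consists of the pairs with $i\in U$. Let $\Pi_{i,a}$ be the event that the parents of $i$ take the value $a$. We write $\pi_j=P(\Pi_j)$ and, for sound $i$, $p_{i,a}=\Pr_P[X_i=1\mid\Pi_{i,a}]$. In a topological order of $H^\star$, a sound node $i$ equals $1$ with probability $p_{i,a}$ given all earlier nodes, where $a$ is the value of its parents.

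A node with more than $\log_2(1/\alpha)$ parents in $H$ must be faulty, and we delete its incoming edges from $H$. Thus every node has at most $1/\alpha$ table entries.

\paragraph{Notations.}
The input is $S=(X^{(1)},\dots,X^{(N)})$. The untouched samples are indexed by $G\subseteq[N]$ and the overwritten ones by $B$. A \emph{weight vector} is a vector $w\in[0,1/N]^N$, and $w(T)=\sum_{n\in T}w_n$. Let $\pi^w_j$ be the total weight of the samples in $\Pi_j$, and let $q^w$ be the weighted empirical table, with $q_j^w=1/2$ if $\pi_j^w=0$. For uniform weights we write $\pi^S$ and $q^S$.

We use $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a set $J$ of coordinates, $y_J$ and $M_J$ are obtained by zeroing all entries of $y$ outside $J$ and of $M$ outside $J\times J$. We set
\[
\gamma=\frac{\eps\ln(1/\eps)}{\alpha},\qquad \delta=\sqrt{\eps\gamma},\qquad \xi=\frac{6\eps}{\sqrt\alpha}\;.
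\]
All upper bounds for Bayesian networks assume that $\eps$ and $\gamma$ are below a sufficiently small universal constant, and that $\eps$, $c$ and $\alpha$ are known. The letter $C$ denotes a sufficiently large universal constant.

\subsection{Expanding the Samples}

As in~\cite{CDKS18,CL21}, for $x\in\{0,1\}^d$ and $q\in[0,1]^m$ we define $f(x,q)\in\R^m$ by
\[
f(x,q)_{i,a}=\mathbf 1[x\in\Pi_{i,a}]\,(x_i-q_{i,a})\;.
\]
This vector has at most $d$ nonzero entries. Let $\bar\pi_j=\max\{\pi^S_j,\alpha/2\}$, and define
\[
y_n(q)_j=\frac{f(X^{(n)},q)_j}{\sqrt{\bar\pi_j}},\qquad
\Lambda=\diag\bigl(q^S\circ(1-q^S)\bigr),\qquad
\err_I(q)^2=\sum_{j\in I}\bar\pi_j(q_j-p_j)^2
\]
for $I\subseteq\Gamma(A)$. For a set $U$ of sound nodes, $\err_U$ means $\err_{\Gamma(U)}$.

\subsection{Deterministic Conditions on Good Samples}

The following conditions involve only sound nodes. They are standard, and we verify them in Appendix~\ref{app:cond}.

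\begin{lemma}
\label{lem:cond}
Let $N\ge Cm\log(d/\eps)/\eps^2$. With probability at least $0.99$, the following hold whatever the adversary does.
\begin{itemize}
\item[(i)] For $j\in\Gamma(A)$ we have $\bar\pi_j=\pi^S_j\in[0.9\pi_j,1.1\pi_j]$. For $i\in A$ we have $\err_{\{i\}}(q^S)\le\xi$.
\item[(ii)] For every weight vector with $w(G)\ge1-3\eps$,
\[
\Bigl\|\sum_{n\in G}w_n\,y_n(p)_{\Gamma(A)}\Bigr\|=O(\delta),\qquad
\Bigl\|\Bigl(\sum_{n\in G}w_n\,y_n(p)y_n(p)^\top-\Lambda\Bigr)_{\Gamma(A)}\Bigr\|=O(\gamma)\;.
\]
\end{itemize}
\end{lemma}

We condition on this event in all proofs of upper bounds for Bayesian networks.

\subsection{From Tables to Total Variation Distance}

Our estimators end by clipping $q$ to $[c,1-c]^m$, which cannot increase $\err_I(q)$.

\begin{lemma}
\label{lem:tv}
If $U\subseteq A$ and $q\in[c,1-c]^m$, then $\dtv(P,P[q,U])\le 2\err_U(q)/\sqrt c$.
\end{lemma}
\begin{proof}
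Apply the chain rule along $H^\star$ and bound each Bernoulli divergence by the $\chi^2$-divergence. This gives $\mathrm{KL}(P\,\|\,P[q,U])\le\sum_{j\in\Gamma(U)}\pi_j\frac{(p_j-q_j)^2}{q_j(1-q_j)}\le\frac4c\err_U(q)^2$. Now use Pinsker's inequality.
\end{proof}

\section{Overview of Our Approach}
\label{sec:overview}

Call a pair $(U,\theta)$ an \emph{explanation} if the data is compatible with the nodes in $U$ being sound with table $\theta$. We will make this precise in two different ways. In both, the truth is an explanation, and every explanation has error at most some small $\Delta$ on $U\cap A$. The trouble is that $U$ may omit $k$ sound nodes. Using the empirical table on these costs $\xi$ per node and $\xi\sqrt k$ in total.

\paragraph{Merging Explanations.}
To see why one can do better, take $\Delta\approx\xi\approx\eps$. Start with an explanation that covers $d-k$ nodes. While some explanation covers $\sqrt k$ new nodes, adopt its values on them. This happens at most $\sqrt k$ times, and each time adds $\eps^2$ to the squared error. When it stops, fewer than $\sqrt k$ sound nodes are uncovered, because the truth is an explanation. So the squared error is $O(\eps^2\sqrt k)$.

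We use a fractional version of this argument, which needs no knowledge of $k$ and applies to convex relaxations. Think of $\omega_i$ as the probability that a random explanation covers node $i$, and of $z_i/\omega_i$ as the average value it proposes when it does.

\begin{lemma}[Merging]
\label{lem:merge}
Let $W$ be a finite set. For each $i\in W$, fix a Euclidean space and a ball $\mathcal B_i$ of radius $\xi$ in it. Let $\mathcal K$ be a compact convex set of tuples $(\omega_i,z_i)_{i\in W}$ with $\omega_i\in[0,1]$. Choose the element of $\mathcal K$ that maximizes $\sum_i\ln(\omega_i+1/|W|)$, and let $q_i$ be the projection of $z_i/\omega_i$ onto $\mathcal B_i$ (or the center of $\mathcal B_i$ if $\omega_i=0$).

Suppose that $A\subseteq W$ with $|W\setminus A|\le k$, points $p_i\in\mathcal B_i$ for $i\in A$, and $\Delta\ge\xi$ satisfy:
\begin{itemize}
\item[(i)] some element of $\mathcal K$ has $\omega_i=1$ for all $i\in A$;
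\item[(ii)] every element of $\mathcal K$ has $\sum_{i\in A:\,\omega_i>0}\omega_i\norm{z_i/\omega_i-p_i}^2\le\Delta^2$.
\end{itemize}
Then $\sum_{i\in A}\norm{q_i-p_i}^2\le\Delta^2+5\Delta\xi\sqrt k$. Moreover, at most $4k$ indices in $W$ have $\omega_i<1/2$, and the other indices in $A$ contribute at most $2\Delta^2$ to this sum.
\end{lemma}

For Bayesian networks, the space of node $i$ carries the norm $(\sum_a\bar\pi_{i,a}\theta_{i,a}^2)^{1/2}$, and $\mathcal B_i$ is centered at the empirical table of $i$. By Lemma~\ref{lem:cond}(i), it contains the true table when $i$ is sound.

\paragraph{Filtering Samples and Coordinates.}
We cannot afford a convex relaxation over all $d$ nodes, so we first settle most nodes with a spectral filter. A large eigenvalue of the second moment may now be caused by bad samples or by bad coordinates. Moreover, bad coordinates can make good samples look like outliers. Our filter therefore deletes the highest-scoring coordinates before it scores the samples. One potential function accounts for both kinds of progress.

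\begin{lemma}[Two-Sided Filter]
\label{lem:filter}
Suppose we are given $y_1,\dots,y_N\in\R^m$, a set $J\subseteq[m]$, a diagonal matrix $0\preceq\Lambda\preceq\Id$, an integer $k'\ge0$, and numbers $\eps,\eta>0$ and $R\ge\max\{1,2\eta,\max_n\norm{y_n}^2\}$. Suppose there are sets $G\subseteq[N]$ and $F\subseteq J$ with $|G|\ge(1-\eps)N$ and $|F|\le k'$ such that
\begin{equation}
\label{eq:promise}
\Bigl\|\Bigl(\sum_{n\in G}w_ny_ny_n^\top-\Lambda\Bigr)_{J\setminus F}\Bigr\|\le\eta\qquad\text{whenever } w(G)\ge1-3\eps\;.
\end{equation}
With high probability, Algorithm~\ref{alg:filter} returns weights with $w([N])\ge1-2\eps$ and a set $J'\subseteq J$ with
\[
\Bigl(\sum_{n=1}^Nw_ny_ny_n^\top-\Lambda\Bigr)_{J'}\preceq O(\eta)\,\Id,\qquad |J\setminus J'|\le k'(1+1/\eta)\polylog(mR/\eta)\;.
\]
It runs in time $(\mathrm{nnz}+N+m)\polylog(NmR/\eta)$, where $\mathrm{nnz}$ counts the nonzero entries of the $y_n$.
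\end{lemma}

We prove Lemma~\ref{lem:merge} in Section~\ref{sec:rate} and Lemma~\ref{lem:filter} in Section~\ref{sec:filter}.

\section{The Optimal Error}
\label{sec:rate}

In this section, we prove the two halves of Theorem~\ref{thm:informal-rate}.

\begin{theorem}
\label{thm:upper}
Let $P$ be $(k,c,\alpha)$-consistent with $H$, and let $S$ be an $\eps$-corrupted set of $N\ge Cm\log(d/\eps)/\eps^2$ samples from $P$. There is an estimator that is not given $k$ and whose output satisfies, with probability at least $9/10$,
\[
\dtv(P,P[q,A])=O\Bigl(\eps\,(k+1)^{1/4}\cdot\frac{\sqrt{\log(2/\alpha)}}{\alpha\sqrt c}\Bigr)\;.
\]
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $k\ge32$, $d\ge2k$ and $0<\eps<1/2$, and let $H$ be the empty graph. Consider any algorithm that uses any number $N$ of $\eps$-corrupted samples and withholds at most $k/16$ nodes. There are an adversary and a distribution $P$, which is $(k,1/4,1)$-consistent with $H$ through a graph $H^\star$ of in-degree two, for which the error is $\Omega(\min\{1,\eps k^{1/4}\})$ with probability at least $2/5$.
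\end{theorem}

For $k<32$, the lower bound in Theorem~\ref{thm:informal-rate} is the usual $\Omega(\eps)$ bound for one coin.

\subsection{Merging Explanations}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Let $\nu=1/|W|$, let $\omega$ belong to the maximizer, and let $\omega^\star$ belong to the element in~(i). The derivative of the objective toward $\omega^\star$ is nonpositive, so $\sum_i(\omega_i^\star-\omega_i)/(\omega_i+\nu)\le0$. Each term with $i\notin A$ is at least $-1$. Hence
\begin{equation}
\label{eq:fair}
\sum_{i\in A}\frac{1-\omega_i}{\omega_i+\nu}\le k\;.
\end{equation}
For $i\in A$, let $e_i=\norm{q_i-p_i}$. Since $p_i\in\mathcal B_i$, we have $e_i\le2\xi$, and projecting onto $\mathcal B_i$ does not increase the distance to $p_i$. So (ii) gives $\sum_A\omega_ie_i^2\le\Delta^2$, and therefore $\sum_A(\omega_i+\nu)e_i^2\le\Delta^2+4\xi^2\le5\Delta^2$. By Cauchy--Schwarz and~\eqref{eq:fair},
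\[
\sum_{i\in A}(1-\omega_i)e_i^2\le2\xi\sum_{i\in A}(1-\omega_i)e_i
\le2\xi\Bigl(\sum_{i\in A}(\omega_i+\nu)e_i^2\Bigr)^{1/2}\Bigl(\sum_{i\in A}\frac{(1-\omega_i)^2}{\omega_i+\nu}\Bigr)^{1/2}\le5\Delta\xi\sqrt k\;.
\]
Adding $\sum_A\omega_ie_i^2$ proves the first claim. An index $i\in A$ with $\omega_i<1/2$ contributes at least $1/3$ to~\eqref{eq:fair}, so there are at most $3k$ of them, and at most $k$ further indices lie outside $A$. The remaining indices satisfy $\sum e_i^2\le2\sum\omega_ie_i^2\le2\Delta^2$.
\end{proof}

\subsection{The Upper Bound}

To avoid a factor $\sqrt{\log(1/\eps)}$, we define explanations by bounded test functions. The tests cannot use the unknown order of $H^\star$. We turn each node into a random sign that is fair when the proposed table is right, and use the order only in the analysis.

Let $\mathcal G$ be the set of tables whose entries are multiples of $1/\lceil d/\eps\rceil$. Let $R_0=3+\sqrt{2\ln(4/\alpha)}$, and let $\phi$ clip a real number to $[-R_0,R_0]$. For distinct $\theta,\theta'\in\mathcal G$, put
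\[
g_i=\max_a|\theta'_{i,a}-\theta_{i,a}|,\qquad v=g/\norm g,\qquad t=\min\{1,1/\norm g\}\;.
\]
Given $x\in\{0,1\}^d$, draw independent signs $Y_i\in\{\pm1\}$ with $\E Y_i=t\sgn(\theta'_j-\theta_j)(x_i-\theta_j)$, where $j=(i,a)$ is the entry of node $i$ with $x\in\Pi_j$. Define $\psi_{\theta,\theta'}(x)=\E\,\phi(\sum_iv_iY_i)$.

\begin{lemma}
\label{lem:test}
Suppose $\theta$ and $\theta'$ agree outside $\Gamma(U)$, where $U\subseteq A$.
\begin{itemize}
\item[(i)] If $|\theta_j-p_j|\le\eps/d$ on $\Gamma(U)$, then $|\E_P\psi_{\theta,\theta'}|\le\eps$.
\item[(ii)] If $|\theta'_j-p_j|\le\eps/d$ on $\Gamma(U)$, then $\E_P\psi_{\theta,\theta'}\ge\frac\alpha2\min\{1,\norm g\}-\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Only nodes in $U$ have $v_i\ne0$, and all sums below are over these nodes. Number the nodes in a topological order of $H^\star$, and draw $X\sim P$. Given the earlier nodes and their signs, $Y_i$ has mean $b_i=t\sgn(\theta_j'-\theta_j)(p_j-\theta_j)$, where $j$ is the active entry of node $i$.

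Let $\sigma_i$ be independent fair signs, and let $Z_i=\sum_{i'<i}v_{i'}Y_{i'}+\sum_{i'>i}v_{i'}\sigma_{i'}$. As $\phi$ is odd, $\E\phi(\sum_i v_i\sigma_i)=0$. Replacing $\sigma_i$ by $Y_i$ one node at a time, as in Lindeberg's method, gives
\[
\E_P\psi_{\theta,\theta'}=\sum_i\E[b_iD_i],\qquad D_i=\frac{\phi(Z_i+v_i)-\phi(Z_i-v_i)}2\in[0,v_i]\;.
\]
In case~(i) we have $|b_i|\le\eps/d$, and the claim follows.

In case~(ii), $b_i$ is within $\eps/d$ of $t|\theta'_j-\theta_j|$. In particular, $\sum_iv_i|b_i|\le t\norm g+\eps\le2$. The Azuma--Hoeffding inequality, applied to $Z_i-\sum_{i'<i}v_{i'}b_{i'}$, gives
\[
\Pr[|Z_i|>R_0-1]\le2e^{-(R_0-3)^2/2}=\alpha/2\;.
\]
The entry that attains $g_i$ is active with probability at least $\alpha$. So with probability at least $\alpha/2$, this entry is active and $D_i=v_i$. Since $D_i\ge0$ always, $\E_P\psi_{\theta,\theta'}\ge\frac\alpha2\sum_itg_iv_i-\eps=\frac\alpha2t\norm g-\eps$.
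\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are $\exp(O(m\log(d/\eps)))$ tests, each bounded by $R_0$. By Hoeffding's inequality, with probability $0.99$ all their averages over the original samples are within $\eps R_0$ of their means. After corruption, $|\E_S\psi-\E_P\psi|\le3\eps R_0$ for every test $\psi$.

Call $(U,\theta)$, with $U\subseteq[d]$ and $\theta\in\mathcal G$, an explanation if $|\E_S\psi_{\theta,\theta'}|\le4\eps R_0$ for every $\theta'\in\mathcal G\setminus\{\theta\}$ that agrees with $\theta$ outside $\Gamma(U)$. Let $p^\circ\in\mathcal G$ be within $\eps/d$ of $p$ in every entry of $\Gamma(A)$. By Lemma~\ref{lem:test}(i), $(A,p^\circ)$ is an explanation.

Now take any explanation $(U,\theta)$. Let $\theta'$ equal $p^\circ$ on $\Gamma(U\cap A)$ and $\theta$ elsewhere. If $\theta'\neq\theta$, Lemma~\ref{lem:test}(ii) gives $\min\{1,\norm g\}\le16\eps R_0/\alpha$. The right side is $O(\gamma)<1$, so it bounds $\norm g$. Since $\sum_a\bar\pi_{i,a}=1$ for sound $i$, in either case
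\[
\err_{U\cap A}(\theta)\le16\eps R_0/\alpha+\eps\le\Delta:=17\eps R_0/\alpha\;.
\]
Associate with $(U,\theta)$ the tuple $\omega_i=\mathbf 1[i\in U]$, $z_i=\omega_i\cdot(\theta_{i,a})_a$, and let $\mathcal K$ be the convex hull of these tuples. Condition~(i) of Lemma~\ref{lem:merge} holds, and condition~(ii) follows from the last display by Jensen's inequality. The lemma, with $W=[d]$, gives $\err_A(q)=O(\Delta(k+1)^{1/4})$. Lemma~\ref{lem:tv} completes the proof.
\end{proof}

\subsection{The Lower Bound}

We place one variable on each edge of a complete graph. Every vertex gives an explanation in which its incident edges are sound, and the two endpoints of each edge disagree about its bias.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=\lfloor\sqrt{2k}\rfloor$, so $h\ge8$ and $k\le h^2\le2k$. Let $\beta=\eps/10$. Define a distribution $D$ as follows. Draw independent bits $O_1,\dots,O_h$ with mean $\beta$. Given these, draw independent bits $Z_{ab}=Z_{ba}$, for $a<b$, with
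\[
\Pr[Z_{ab}=1\mid O]=\tfrac12+\tfrac14(O_a-O_b)\;.
\]
This uses $h+\binom h2\le 2k$ variables. The remaining variables are independent fair bits.

Let $P_a$ be $D$ conditioned on $O_a=0$. Under $P_a$, the pairs $(O_b,Z_{ab})$ for $b\ne a$ are independent. We can therefore sample from $P_a$ by first drawing the bits $Z_{ab}$ independently, then each $O_b$ given $Z_{ab}$, and then each remaining $Z_{bb'}$ given $O_b$ and $O_{b'}$. This is a Bayesian network of in-degree two. Its sound nodes include the $h-1$ bits $Z_{ab}$ and the fair bits, which leaves $\binom h2+1\le k$ faulty nodes. For $a<b$, the mean of $Z_{ab}$ is $\frac12-\frac\beta4$ under $P_a$ and $\frac12+\frac\beta4$ under $P_b$.

Given samples from $P_a$, the adversary replaces each one independently with probability $\beta$ by a sample from $D$ conditioned on $O_a=1$. If this would exceed the budget, which has probability at most $1/10$ by Markov's inequality, it does nothing. For every $a$, the input is then within total variation distance $1/10$ of $D^{\otimes N}$.

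Fix any output $(q,W)$. Call an edge $ab$ with $Z_{ab}\notin W$ \emph{wrong for $a$} if its estimate differs from its mean under $P_a$ by at least $\beta/4$. Every edge that is not withheld is wrong for at least one endpoint. Suppose $s$ vertices have at most $h/16$ wrong edges each. Counting the edges among them gives $\binom s2\le sh/16+h^2/16$. This forces $s\le h/2$, since otherwise
\[
s\Bigl(\frac{s-1}2-\frac h{16}\Bigr)>\frac h2\cdot\frac h8=\frac{h^2}{16}\;.
\]
By averaging, there is a vertex $a$ that has more than $h/16$ wrong edges with probability at least $1/2$ when the input is drawn from $D^{\otimes N}$. For corrupted samples from $P=P_a$, this probability is at least $2/5$.

The wrong edges are roots of $H^\star$, so they are independent under both $P$ and $P[q,A\setminus W]$. By~\cite[Theorem~1]{Kon24}, two Bernoulli product distributions with mean vectors $\mu,\mu'$ are at total variation distance at least $0.17\min\{1,\norm{\mu-\mu'}\}$. Here $\norm{\mu-\mu'}\ge\beta\sqrt h/16=\Omega(\eps k^{1/4})$.
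\end{proof}

\section{Robust Learning with Faulty Nodes in Nearly-Linear Time}
\label{sec:fast}

In this section, we analyze Algorithm~\ref{alg:main}, assuming Lemma~\ref{lem:filter}.

\begin{theorem}
\label{thm:fast}
Let $P$ be $(k,c,\alpha)$-consistent with $H$, and let $S$ be an $\eps$-corrupted set of $N\ge Cm\log(d/\eps)/\eps^2$ samples from $P$. Algorithm~\ref{alg:main} runs in time $\tO(Nd)$ and returns a table $q$ and a set $W$ of at most $(k/\eps)\polylog(d/\eps)$ nodes. With probability at least $0.95$,
\[
\err_{A\setminus W}(q)=O(\delta)\qquad\text{and}\qquad\dtv(P,P[q,A\setminus W])=O\bigl(\eps\sqrt{\log(1/\eps)}/\sqrt{\alpha c}\bigr)\;.
\]
\end{theorem}

The outer loop follows~\cite{CL21}. It maintains a bound $\rho$ on the error of the current table over the sound coordinates that have not been deleted. Let $\eta(\rho)=C(\gamma+\rho/\sqrt\alpha+\rho^2/\alpha)$, and let $C_1\ge6$ be a constant that is large compared with $C$.

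\begin{algorithm}[ht]
\caption{Robust Learning with Faulty Nodes}
\label{alg:main}
\KwIn{The graph $H$, the samples $S$, and the values $\eps$, $k$, $c$, $\alpha$.}
Compute $q^S$, $\bar\pi$ and $\Lambda$\;
Let $q=q^S$, $J=\Gamma$ and $\rho=\max\{\xi\sqrt d,\,C_1\delta\}$\;
\For{$\lceil\log_2d\rceil$ iterations}{
Run Algorithm~\ref{alg:filter} on $(y_n(q))_{n\le N}$ and $J$, with $k'=\lfloor k/\alpha\rfloor$ and $\eta=\eta(\rho)$, to get $(w,J')$\;
Set $q\leftarrow q^w$, $J\leftarrow J'$ and $\rho\leftarrow\max\{\rho/2,\,C_1\delta\}$\;
}
\Return{$q$ clipped to $[c,1-c]^m$, and the set $W$ of nodes that have an entry outside $J$}\;
\end{algorithm}

The first lemma verifies the hypothesis of the filter. The second shows that the output of the filter improves the table.

\begin{lemma}[Stability]
\label{lem:stable}
Let $I\subseteq\Gamma(A)$ and $\err_I(q)\le\rho$. If $w(G)\ge1-3\eps$, then
\[
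\Bigl\|\Bigl(\sum_{n\in G}w_ny_n(q)y_n(q)^\top-\Lambda\Bigr)_I\Bigr\|\le\eta(\rho)\;.
\]
\end{lemma}
\begin{proof}
Let $e_n=(y_n(q)-y_n(p))_I$. Its entry $j\in I$ is $\mathbf 1[X^{(n)}\in\Pi_j](p_j-q_j)/\sqrt{\bar\pi_j}$. Hence
\[
\sum_nw_n\norm{e_n}^2\le\sum_{j\in I}(p_j-q_j)^2\le2\rho^2/\alpha\;.
\]
Expand the second moment of $y_n(p)_I+e_n$. By Lemma~\ref{lem:cond}(ii), the part from $y_n(p)_I$ is within $O(\gamma)$ of $\Lambda_I$, and in particular has norm $O(1)$. The part from $e_n$ has norm at most $2\rho^2/\alpha$. By Cauchy--Schwarz, the cross terms have norm $O(\rho/\sqrt\alpha)$.
\end{proof}

\begin{lemma}[Refinement]
\label{lem:refine}
Let $I\subseteq\Gamma(A)$, $\err_I(q)\le\rho$ and $\rho\ge C_1\delta$. Suppose $w([N])\ge1-2\eps$ and $(\sum_nw_ny_n(q)y_n(q)^\top-\Lambda)_I\preceq O(\eta(\rho))\,\Id$. Then $\err_I(q^w)\le\rho/2$.
\end{lemma}
\begin{proof}
Restrict all vectors to $I$, and write $\eta=\eta(\rho)$. Entry $j$ of $\sum_nw_ny_n(p)$ is $\pi^w_j(q^w_j-p_j)/\sqrt{\bar\pi_j}$, and $\pi_j^w\ge\bar\pi_j-2\eps\ge\bar\pi_j/2$. Therefore
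\[
\tfrac12\err_I(q^w)\le\Bigl\|\sum_{n\in G}w_ny_n(p)\Bigr\|+\Bigl\|\sum_{n\in B}w_ny_n(q)\Bigr\|+\Bigl\|\sum_{n\in B}w_n\bigl(y_n(p)-y_n(q)\bigr)\Bigr\|\;.
\]
Since $w(G)\ge1-3\eps$, the first term is $O(\delta)$. By Lemma~\ref{lem:stable} and the hypothesis, $\sum_Bw_ny_n(q)y_n(q)^\top\preceq O(\eta)\Id$. As $w(B)\le\eps$, Cauchy--Schwarz bounds the second term by $O(\sqrt{\eps\eta})$. Entry $j$ of the third vector is at most $\eps|p_j-q_j|/\sqrt{\bar\pi_j}$ in absolute value, so the third term is at most $2\eps\rho/\alpha$. Using $\eps/\sqrt\alpha\le\delta$ and $\eps/\alpha\le\gamma$, we get
\[
\err_I(q^w)=O\bigl(\delta+\sqrt{\delta\rho}+\sqrt\gamma\,\rho\bigr)\;.
\]
This is at most $\rho/2$ when $C_1$ is large and $\gamma$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Assume that all calls to the filter succeed. We claim that $\err_{J\cap\Gamma(A)}(q)\le\rho$ throughout. This holds initially by Lemma~\ref{lem:cond}(i). If it holds before an iteration, Lemma~\ref{lem:stable} gives~\eqref{eq:promise} with $F=J\setminus\Gamma(A)$, which has at most $k/\alpha$ elements. Lemma~\ref{lem:filter} and Lemma~\ref{lem:refine}, with $I=J'\cap\Gamma(A)$, show that it holds afterwards. Since $\xi\le6\delta$, the final value of $\rho$ is $C_1\delta$. This and Lemma~\ref{lem:tv} give the error bounds.

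In each call, $\eta\ge\gamma$ and we may take $R=O(d/\alpha)$. So each call deletes at most $\frac k\alpha(1+\frac1\gamma)\polylog(d/\eps)\le\frac k\eps\polylog(d/\eps)$ coordinates. The vectors $y_n(q)$ have at most $Nd$ nonzeros in total, and $m\le N$. Thus each iteration takes time $\tO(Nd)$.
\end{proof}

\section{Filtering Samples and Coordinates Together}
\label{sec:filter}

In this section, we prove Lemma~\ref{lem:filter}. Write $E(w)=\sum_{n=1}^Nw_ny_ny_n^\top-\Lambda$ and $B=[N]\setminus G$. Set
\[
\zeta=10^{-5},\qquad r=\lceil C\log(2m)\rceil,\qquad K=\Bigl\lceil\frac{4k'}{\zeta\min\{1,\eta\}}\Bigr\rceil\;.
\]
In Algorithm~\ref{alg:filter}, every estimate is correct within a factor of $2$. If a matrix that is to be normalized is zero, the goal of that step has already been reached, and we skip it.

\begin{algorithm}[ht]
\caption{Two-Sided Filter}
\label{alg:filter}
\SetKwProg{Proc}{Procedure}{:}{}
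Let $w_n=1/N$ for all $n$\;
\For{$\lambda=R,\,R/2,\,R/4,\dots$ as long as $\lambda\ge\eta/\zeta$}{
\textsc{Clean}\;
\For{$\lceil(2r+1)\ln(2r+1)\rceil$ rounds}{
Let $M=E(w)_J+8\lambda\,\Id_J$ and $V=M^r/\norm{M^r}_F$\;
Delete from $J$ the $K$ coordinates with the largest estimates of $\norm{Ve_j}^2$\;
For the new $J$, compute estimates $\tilde\tau_n$ of $\tau_n=\norm{V(y_n)_J}^2$\;
Let $L$ be the $\lfloor\eps N\rfloor$ samples with the largest $w_n\tilde\tau_n$, and let $b=44\zeta\lambda$\;
\If{$\sum_{n\in L}w_n\tilde\tau_n>3b$}{
Set $w_n\leftarrow w_ne^{-t\tilde\tau_n}$ for $n\in L$, with $t$ chosen so that $\sum_{n\in L}w_n\tilde\tau_n\in[2b,3b]$\;}
\textsc{Clean}\;
}}
\Return{$(w,J)$}\;
\BlankLine
\Proc{\textsc{Clean}}{
\For{$\lceil Cr\log(mR/\eta)\rceil$ steps}{
Delete from $J$ the $k'$ coordinates with the largest estimates of $\norm{(E(w)_J)^re_j}^2$\;}}
\end{algorithm}

Call $w$ \emph{safe} if $\sum_{n\in G}(1/N-w_n)\le\sum_{n\in B}(1/N-w_n)$. Safe weights have $w([N])\ge w(G)\ge1-2\eps$. During the phase with parameter $\lambda$, we maintain the invariant
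\begin{equation}
\label{eq:inv}
w\text{ is safe}\qquad\text{and}\qquad\norm{E(w)_{J\setminus F}}\le\lambda\;.
\end{equation}
It holds at the start, when $\lambda=R$. For safe $w$, \eqref{eq:promise} gives $E(w)_{J\setminus F}\succeq-\eta\Id$. Deleting coordinates and lowering weights both preserve the bound $E(w)_{J\setminus F}\preceq\lambda\Id$. So within a phase we only need to check that $w$ stays safe.

The procedure \textsc{Clean} extends the bound in~\eqref{eq:inv} from $J\setminus F$ to all of $J$.

\begin{lemma}
\label{lem:clean}
If~\eqref{eq:inv} holds, then $\norm{E(w)_J}\le8\lambda$ after \textsc{Clean}.
\end{lemma}
\begin{proof}
Deleting coordinates never increases the norm. Consider a step in which $E=E(w)_J$ has $\norm E>8\lambda$. Let $v$ be a unit eigenvector whose eigenvalue $\mu$ has $|\mu|\ge\norm E/2$. The rows of $Ev=\mu v$ in $J\setminus F$ give $(|\mu|-\lambda)\norm{v_{J\setminus F}}\le\norm E\norm{v_F}$. Thus $\norm{v_{J\setminus F}}\le3\norm{v_F}$, and $\norm{v_F}^2\ge1/10$.

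The smaller eigenvalues contribute at most $m4^{-r}\norm E^{2r}\le\frac12\tr E^{2r}$ to $\tr E^{2r}$. Hence the scores $\norm{E^re_j}^2=(E^{2r})_{jj}$ sum to at least $\frac1{20}\tr E^{2r}$ over $F$. As $|F|\le k'$, they sum to at least $\frac1{80}\tr E^{2r}$ over the deleted coordinates. If $J'$ is the set that remains, Jensen's inequality in an eigenbasis of $E_{J'}$ gives
\[
\tr\bigl((E_{J'})^{2r}\bigr)\le\sum_{j\in J'}(E^{2r})_{jj}\le\tfrac{79}{80}\tr E^{2r}\;.
\]
The trace starts at most $mR^{2r}$ and exceeds $\eta^{2r}$ whenever $\norm E>8\lambda$. So there are only $O(r\log(mR/\eta))$ such steps.
\end{proof}

In particular, $0\preceq M\preceq16\lambda\Id$ at the start of every round.

\begin{lemma}
\label{lem:round}
Suppose a round starts from $(w,J)$ satisfying~\eqref{eq:inv} and $\norm{E(w)_J}\le8\lambda$, and ends with $(w',J_2)$. Then $w'$ is safe, and $M'=E(w')_{J_2}+8\lambda\Id_{J_2}$ satisfies
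\[
\tr M'^{\,2r+1}\le8.25\,\lambda\tr M^{2r}\;.
\]
\end{lemma}
\begin{proof}
Let $J_1$ be the set left after the $K$ deletions, and let $I_1=J_1\setminus F$ and $I_2=J_2\setminus F$. For a set $T$ of coordinates, write $\sigma(T)=\sum_{j\in T}\norm{Ve_j}^2$, so that $\sigma(J)=1$.

\emph{The remaining bad coordinates matter little.} If $k'>0$, every coordinate in $J_1$ has score at most $4/K$. So in all cases $\sigma(F\cap J_1)\le\zeta\min\{1,\eta\}$. Since $\norm{(\sum_nw_ny_ny_n^\top)_J}\le1+8\lambda$,
\begin{equation}
\label{eq:badcols}
\sum_nw_n\norm{V(y_n)_{F\cap J_1}}^2\le(1+8\lambda)\,\sigma(F\cap J_1)\le9\zeta\lambda\;.
\end{equation}

\emph{The new weights are safe.} Apply~\eqref{eq:promise} to $w$, and to $w$ with its entries in $L$ zeroed, and subtract. This gives $\sum_{L\cap G}w_n\norm{V(y_n)_{I_1}}^2\le2\eta\le2\zeta\lambda$. Together with~\eqref{eq:badcols}, we get $\sum_{L\cap G}w_n\tau_n\le22\zeta\lambda$, and so
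\begin{equation}
\label{eq:goodtail}
\sum_{n\in L\cap G}w_n\tilde\tau_n\le b\;.
\end{equation}
Let the parameter of the update grow continuously from $0$ to $t$. At every moment, $L$ loses weight at rate at least $2b$, and $L\cap G$ loses weight at rate at most $b$. So $B$ loses at least as much as $G$, and $w'$ is safe. Consequently $\norm{E(w')_{I_1}}\le\lambda$, and Lemma~\ref{lem:clean} gives $\norm{E(w')_{J_2}}\le8\lambda$.

\emph{The bad samples now have small score.} Since $|B|\le|L|$, we have $|B\setminus L|\le|L\cap G|$. By the choice of $L$ and~\eqref{eq:goodtail}, $\sum_{B\setminus L}w_n\tilde\tau_n\le b$. Hence $\sum_Bw'_n\tilde\tau_n\le4b$ and $\sum_Bw'_n\tau_n\le8b$. Using~\eqref{eq:badcols} again, $\sum_Bw_n'\norm{V(y_n)_{I_1}}^2\le16b+18\zeta\lambda=722\zeta\lambda$. With~\eqref{eq:promise}, this gives
\begin{equation}
\label{eq:goodblock}
\inner{V^2,E(w')_{I_1}}\le\eta+722\zeta\lambda\le723\zeta\lambda\;.
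\end{equation}

\emph{The potential drops.} For a symmetric matrix $E$ and sets $T'\subseteq T$, we have $E_T-E_{T'}=\Id_{T\setminus T'}E_T+\Id_{T'}E_T\Id_{T\setminus T'}$. By Cauchy--Schwarz,
\[
|\inner{V^2,E_T-E_{T'}}|\le2\norm{E_T}\sqrt{\sigma(T\setminus T')}\;.
\]
Let $s=\sigma(J\setminus J_2)$. Apply this bound to $E(w')$, first with $I_2\subseteq J_2$ and then with $I_2\subseteq I_1$. By~\eqref{eq:goodblock},
\[
\inner{V^2,M'}\le8\lambda(1-s)+16\lambda\sqrt\zeta+2\lambda\sqrt s+723\zeta\lambda\le8.25\lambda\;,
\]
where we used $2\sqrt s-8s\le1/8$.

Finally, $0\preceq M'\preceq M_{J_2}$. If $v$ is a unit eigenvector of $M'$ with eigenvalue $\mu>0$, then $v$ is supported on $J_2$, and $\mu^{2r}\le(v^\top Mv)^{2r}\le v^\top M^{2r}v$. Multiplying by $\mu$ and summing gives
\[
\tr M'^{\,2r+1}\le\inner{M',M^{2r}}=\inner{V^2,M'}\tr M^{2r}\;.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
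Fix a phase, and let $\Phi=\tr M^{2r+1}/(m(8.25\lambda)^{2r+1})$. After the first \textsc{Clean}, $\Phi\le2^{2r+1}$. By H\"older's inequality, $\tr M^{2r}\le m^{1/(2r+1)}(\tr M^{2r+1})^{2r/(2r+1)}$. So by Lemma~\ref{lem:round}, each round replaces $\Phi$ by at most $\Phi^{2r/(2r+1)}$, and $\Phi\le2$ at the end of the phase. At that point $\norm M\le(2m)^{1/(2r+1)}\cdot8.25\lambda\le8.5\lambda$, that is, $E(w)_J\preceq(\lambda/2)\Id$. This gives~\eqref{eq:inv} for the next phase. On termination, $w$ is safe and $E(w)_J\preceq(\eta/\zeta)\Id$.

There are $\polylog(mR/\eta)$ deletion steps, and each deletes at most $K$ coordinates. This bounds $|J\setminus J'|$.

To estimate a family of scores, draw a fresh Gaussian matrix with $O(\log(NmR/\eta))$ rows and multiply it by the relevant matrix power, one factor at a time. By the Johnson--Lindenstrauss lemma, with high probability this preserves all the required squared norms, including the squared Frobenius norm, within a factor $1\pm0.1$. One product of a vector with $E(w)_J$ costs $O(\mathrm{nnz}+N+m)$, and so does applying one row of the sketch to all the $y_n$. The parameter $t$ is found by binary search in $[0,1/b]$. Precision $1/(10R)$ suffices, because $\tilde\tau_n\le2R$.
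\end{proof}

\section{Robust Mean Estimation with Corrupted Coordinates}
\label{sec:sos}

In this section, we apply Lemma~\ref{lem:merge} to a sum-of-squares relaxation of the set of explanations. We obtain the following two results.

\begin{theorem}
\label{thm:mean}
There is a polynomial-time algorithm that, given $Y\in\R^{N\times d}$ and $0<\eps\le1/4$, outputs $\hat\mu\in\R^d$ with the following property. Let $T$ be any set of at least $(1-\eps)N$ rows, and let $A$ be any set of $d-k$ columns, such that the submatrix on $T\times A$ has empirical covariance at most $\Id$. If $\mu$ is the mean of the rows in $T$, then
\[
\norm{(\hat\mu-\mu)_A}=O\bigl(\sqrt\eps\,(k+1)^{1/4}\bigr)\;.
\]
No estimator improves this bound by more than a constant factor.
\end{theorem}

\begin{theorem}
\label{thm:complete}
In the setting of Theorem~\ref{thm:fast}, let $\ell\ge1$ be an integer and $\mathsf L=(k+1)\log(2d)/\eps$, and suppose also that $N\ge\mathsf L^{C\ell}$. Let $\eps_\ell=\eps^{1-1/(2\ell)}\sqrt{\ell/(\alpha c)}$. In time $\tO(Nd)+\mathsf L^{O(\ell^2)}$, we can compute a table $q$ and a set $W'$ of nodes such that, with probability at least $9/10$, $|W'|\le4k$ and
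\[
\dtv(P,P[q,A])=O\bigl(\eps_\ell\,(k+1)^{1/4}\bigr),\qquad\dtv(P,P[q,A\setminus W'])=O(\eps_\ell)\;.
\]
\end{theorem}

For $\ell=\lceil\ln(1/\eps)\rceil$, we have $\eps_\ell=O(\eps\sqrt{\log(1/\eps)/(\alpha c)})$.

\paragraph{Pseudo-Expectations.}
A degree-$D$ pseudo-expectation for a system of polynomial constraints is a linear functional $\pE$ on polynomials of degree at most $D$ with $\pE1=1$. Whenever the degrees allow, it satisfies $\pE g^2\ge0$, $\pE[g^2h]\ge0$ for each constraint $h\ge0$, and $\pE[gh]=0$ for each constraint $h=0$. These functionals form a convex set, over which we can maximize a smooth concave function in time $(\text{size of the system})^{O(D)}$. As in~\cite{HL18,KSS18}, the variables are confined to a large ball, and we suppress the exponentially small numerical errors of the solver.

\paragraph{The Relaxation.}
One system serves both theorems. The coordinates $j$ are partitioned into blocks $i\in W$, and $i(j)$ is the block of $j$. We are given values $Y_{nj}\in\R$, masks $\chi_{nj}\in\{0,1\}$, and numbers $\bar\pi_j>0$ and $\kappa>0$. Let $y_n(\theta)_j=\chi_{nj}(Y_{nj}-\theta_j)/\sqrt{\bar\pi_j}$, let $\avg$ denote the average over the samples $n$, and let $\Delta_0^2=\kappa\eps^{2-1/\ell}$.

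The variables are $w_n$ (keep sample $n$), $u_i$ (cover block $i$), $\theta_j$, and a square matrix $Z$. We also view $u$ as a vector with entries $u_{i(j)}$. The constraints are
\begin{gather}
w_n^2=w_n,\qquad u_i^2=u_i,\qquad\avg(1-w_n)\le\eps,\label{eq:s1}\\
\norm{\avg w_n\,u\circ y_n(\theta)}^2\le\Delta_0^2,\label{eq:s2}\\
\kappa^\ell\norm v^{2\ell}-\avg w_n\inner{v,u\circ y_n(\theta)}^{2\ell}=\norm{Zv^{\otimes\ell}}^2\;.\label{eq:s3}
\end{gather}
Constraint~\eqref{eq:s3} equates the coefficients of two polynomials in a formal vector $v$.

\begin{lemma}
\label{lem:sos}
Suppose the system has a real solution $(w^\star,u^\star,p,Z^\star)$, and let $A=\{i:u_i^\star=1\}$. Suppose that $\avg\chi_{nj}-2\eps\ge\bar\pi_j/2$ whenever $i(j)\in A$. Then every pseudo-expectation of degree $C\ell$ satisfies
\[
\pE\sum_{j:\,i(j)\in A}u_{i(j)}\,\bar\pi_j(\theta_j-p_j)^2\le64\Delta_0^2\;.
\]
\end{lemma}

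\begin{proof}
All identities below hold modulo the equality constraints. Every inequality is a sum of squares, or a combination of the constraints with sum-of-squares multipliers, of degree $O(\ell)$.

Let $v_j=u_{i(j)}\sqrt{\bar\pi_j}(\theta_j-p_j)$ if $i(j)\in A$, and let $v_j=0$ otherwise. We want to bound $\pE Q$, where $Q=\norm v^2$. Put $a_n=w_n^\star\inner{v,y_n(p)}$ and $a_n'=w_n\inner{v,y_n(\theta)}$. Then
\[
w_na_n-w^\star_na'_n=w_nw_n^\star\sum_j\chi_{nj}v_j^2/\bar\pi_j\;.
\]
Since $w_nw_n^\star\chi_{nj}\ge\chi_{nj}-(1-w_n)-(1-w^\star_n)$, we have $\avg w_nw^\star_n\chi_{nj}\ge\bar\pi_j/2$ for $i(j)\in A$. Averaging over $n$ gives
\begin{equation}
\label{eq:four}
Q/2\le\avg a_n-\avg a'_n-\avg(1-w_n)a_n+\avg(1-w_n^\star)a_n'\;.
\end{equation}
Note that $u\circ v=u^\star\circ v=v$. By~\eqref{eq:s2} and $\inner{v,y}\le\norm v^2/16+4\norm y^2$, each of the first two terms on the right is at most $Q/16+4\Delta_0^2$.

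Each of the last two terms has the form $\avg b_nt_n$, where $b_n^2=b_n$ and $\avg b_n\le\eps$. Substituting our $v$ into~\eqref{eq:s3} gives $\avg t_n^{2\ell}\le\kappa^\ell Q^\ell$. Let $\mu=\kappa\eps^{-1/\ell}$, so that $\kappa^\ell=\eps\mu^\ell$ and $\Delta_0^2=\eps^2\mu$. The identity
\[
x^\ell-\ell xy^{\ell-1}+(\ell-1)y^\ell=(x-y)^2\sum_{e=0}^{\ell-2}(e+1)x^{\ell-2-e}y^e\;,
\]
with $x=t_n^2$ and $y=\mu Q$, gives
\[
(\mu Q)^{\ell-1}\avg b_nt_n^2\le\tfrac1\ell\avg t_n^{2\ell}+(1-\tfrac1\ell)\,\eps(\mu Q)^\ell\le\eps(\mu Q)^\ell\;.
\]
Combining this with $b_nt_n\le b_nt_n^2/(16\eps\mu)+4\eps\mu b_n$, we get
\[
Q^{\ell-1}\avg b_nt_n\le Q^\ell/16+4\Delta_0^2Q^{\ell-1}\;.
\]
Now multiply~\eqref{eq:four} by $Q^{\ell-1}$ and insert the four bounds. The result is $Q^{\ell-1}(Q-\tau)\le0$ with $\tau=64\Delta_0^2$. The polynomial $(Q-\tau)(Q^{\ell-1}-\tau^{\ell-1})=(Q-\tau)^2\sum_{e=0}^{\ell-2}Q^e\tau^{\ell-2-e}$ is a sum of squares. Hence $\tau^{\ell-1}\,\pE[Q-\tau]\le\pE[Q^{\ell-1}(Q-\tau)]\le0$.
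\end{proof}

Let $\mathcal K$ be the set of tuples $\omega_i=\pE u_i$, $z_i=(\pE[u_i\theta_j])_{j:\,i(j)=i}$, as $\pE$ ranges over the pseudo-expectations of degree $C\ell$. By Cauchy--Schwarz, $(\pE[u_i(\theta_j-p_j)])^2\le\omega_i\,\pE[u_i(\theta_j-p_j)^2]$. So under the hypotheses of Lemma~\ref{lem:sos}, the set $\mathcal K$ satisfies conditions~(i) and~(ii) of Lemma~\ref{lem:merge} with $\Delta=8\Delta_0$.

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let each column be its own block, and take $\chi_{nj}=\bar\pi_j=\kappa=\ell=1$. Every pair $(T,A)$ as in the theorem gives a real solution with $w^\star=\mathbf 1_T$, $u^\star=\mathbf 1_A$ and $p=\mu$. Here $\Delta=8\sqrt\eps$.

To obtain the ball $\mathcal B_j$, solve the system for column $j$ alone with the extra constraint $u_j=1$. Take the interval of radius $\Delta$ around $\pE\theta_j$, or around $0$ if the system is infeasible. For $j\in A$ it is feasible, and $\mu_j\in\mathcal B_j$ by Lemma~\ref{lem:sos}. Lemma~\ref{lem:merge}, applied with radius $\Delta$, gives the upper bound.

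For the lower bound, let $h=\max\{2,\lfloor\sqrt{2k}\rfloor\}$ and $s=\lceil1/\eps\rceil$. Index the rows by $o\in[s]^h$ and the columns by pairs $a<b$ in $[h]$. Let the entry be $\sqrt s\,(\mathbf 1[o_a=1]-\mathbf 1[o_b=1])$. For each $a$, let $T_a=\{o:o_a\ne1\}$, and let $A_a$ be the columns that involve $a$. At most $k$ columns lie outside $A_a$. Over $T_a$, the columns in $A_a$ are independent with variance at most $1$. Column $ab$ has mean $-1/\sqrt s$ over $T_a$ and $1/\sqrt s$ over $T_b$. So for any $\hat\mu$, the squared errors for the $h$ pairs $(T_a,A_a)$ sum to at least $\binom h2\cdot\frac2s$. One of them is at least $(h-1)/s=\Omega(\eps\sqrt{k+1})$.
\end{proof}

For Bayesian networks, we use the system on a random subsample, with one block for each withheld node. For $j=(i,a)$ we take $Y_{nj}=X^{(n)}_i$ and $\chi_{nj}=\mathbf 1[X^{(n)}\in\Pi_j]$, so $y_n(\theta)$ has the same meaning as in Section~\ref{sec:prelim}. The next lemma is proved in Appendix~\ref{app:feasible}.

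\begin{lemma}
\label{lem:feasible}
Let $m_0\ge1$, and choose $N'=\lceil C\ell m_0^{2\ell}\log(2m)/\eps^2\rceil\le N$ of the input samples uniformly without replacement. With probability at least $0.98$, the following holds for every set $W$ of nodes with $|\Gamma(W)|\le m_0$. The system on the subsample and the blocks $W$, with $\kappa=16\ell/\alpha$ and with $2\eps$ in place of $\eps$, satisfies the hypotheses of Lemma~\ref{lem:sos} with $u^\star=\mathbf 1_{A\cap W}$ and the true table on $A\cap W$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Run Algorithm~\ref{alg:main} and keep its estimates outside $W$. If $W$ is empty, we are done. Otherwise, $|\Gamma(W)|\le|W|/\alpha\le m_0$ for a fixed $m_0=\mathsf L^{O(1)}$. Draw the subsample of Lemma~\ref{lem:feasible}, which has size $\mathsf L^{O(\ell)}$. Estimate the nodes in $W$ by applying Lemma~\ref{lem:merge} to $\mathcal K$, and let $W'=\{i\in W:\omega_i<1/2\}$. The system has size $\mathsf L^{O(\ell)}$, so this takes time $\mathsf L^{O(\ell^2)}$.

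Here $\Delta=32\sqrt{\ell/\alpha}\,(2\eps)^{1-1/(2\ell)}\ge\xi$. Also $\delta=O(\Delta)$, because $\ln(1/\eps)\le\ell\eps^{-1/\ell}$. Theorem~\ref{thm:fast} and Lemma~\ref{lem:merge} now give $|W'|\le4k$, $\err_A(q)=O(\Delta(k+1)^{1/4})$ and $\err_{A\setminus W'}(q)=O(\Delta)$. Clip $q$ and apply Lemma~\ref{lem:tv}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:cond}}
\label{app:cond}

Let $f=f(X,p)_{\Gamma(A)}$ for $X\sim P$. List its coordinates node by node, in a topological order of $H^\star$. Condition on all nodes before $i$ and on the earlier coordinates of node $i$. If $\Pi_{i,a}$ fails, then $f_{i,a}=0$. If it holds, the other coordinates of node $i$ are zero and reveal nothing, so $f_{i,a}$ has conditional mean zero. Thus the coordinates of $f$ are martingale differences bounded by $1$, whatever the faulty nodes do. It follows that $f$ has mean zero and covariance $\diag(\pi\circ p\circ(1-p))$ on $\Gamma(A)$. By Azuma's inequality, $\Pr[|\inner{v,f}|\ge t]\le2e^{-t^2/2}$ for every unit vector $v$.

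For~(i), with probability $0.995$ the empirical law of each sound node together with its parents, over the original samples, is within total variation distance $\eps$ of the true law. After corruption, the distance is at most $2\eps$. This gives $|\pi_j^S-\pi_j|\le2\eps\le0.1\pi_j$. Moreover, $\pi_j^S(q_j^S-p_j)=\E_Sf_j-\E_Pf_j$ and $\sum_a|f_{i,a}|\le1$. Hence $\sum_a\pi^S_{i,a}|q^S_{i,a}-p_{i,a}|\le4\eps$, and $\err_{\{i\}}(q^S)^2\le(2/\alpha)(4\eps)^2\le\xi^2$.

For~(ii), we use the following fact~\cite{DKKLMS16}; see also~\cite[Appendix~A]{CL21}. Draw $N\ge Cm/\eps^2$ samples from a mean-zero distribution on $\R^m$ with the above tail bound and covariance $\Sigma\preceq\Id$. With probability $0.995$, every subset of at least $(1-4\eps)N$ samples has mean of norm $O(\eps\sqrt{\log(1/\eps)})$ and second moment within $O(\eps\log(1/\eps))$ of $\Sigma$.

If $w(G)\ge1-3\eps$, then the restriction of $w$ to $G$ is a convex combination of vectors $\mathbf 1_T/N$ with $T\subseteq G$ and $|T|\ge(1-4\eps)N$. Dividing by $N$ instead of $|T|$ changes the second moment by $O(\eps)$, so the same bounds hold for the weighted sums. Scaling by $\bar\pi_j^{-1/2}\le\sqrt{2/\alpha}$ turns them into $O(\delta)$ and $O(\gamma)$. Finally, the estimates in the proof of~(i) give $|\pi_jp_j(1-p_j)/\bar\pi_j-\Lambda_{jj}|=O(\eps/\alpha)=O(\gamma)$. \qed

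\section{Proof of Lemma~\ref{lem:feasible}}
\label{app:feasible}

For polynomials in $v$, write $g\preceq g'$ if $g'-g$ is a sum of squares. Let $f$ be as in Appendix~\ref{app:cond}. We first show that
\begin{equation}
\label{eq:cert}
\E\inner{v,f}^{2\ell}\preceq(2\ell-1)!!\,\norm v^{2\ell}\;.
\end{equation}
Up to constants, this follows from the general theorem of~\cite{DHPT25}, but here there is a short direct proof.

Let $Y\in[-1,1]$ have mean zero, and let $\sigma$ be a fair sign. By convexity, $\E(x+y\sigma)^{2\ell}-\E(x+yY)^{2\ell}\ge0$ for all real $x,y$. A nonnegative form in two variables is a sum of squares. Replace the coordinates of $f$ by independent fair signs, from the last to the first. At each step, apply this observation conditionally on the earlier coordinates and the later signs. This gives $\E\inner{v,f}^{2\ell}\preceq\E\inner{v,\sigma}^{2\ell}$. The right side is a polynomial in the $v_j^2$. Its coefficients are at most those of the corresponding Gaussian moment, which is $(2\ell-1)!!\norm v^{2\ell}$. This proves~\eqref{eq:cert}.

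The subsample is chosen independently of the data, so its $N'$ original samples are independent draws from $P$. By Chernoff and Hoeffding bounds, the following two events hold together with probability at least $0.98$.
\begin{itemize}
\item At most $2\eps N'$ members of the subsample were overwritten.
\item Over the originals, every monomial of degree $1$ or $2\ell$ in the coordinates of $f$, and the indicator of every $\Pi_j$, has average within $\eps m_0^{-\ell}$ of its mean.
\end{itemize}
Fix $W$, and restrict $f$ and $v$ to $\Gamma(A\cap W)$. Let $w^\star$ indicate the untouched members of the subsample. Then~\eqref{eq:s1} holds with $2\eps$ in place of $\eps$.

The difference between the empirical and true moment tensors of order $2\ell$, flattened to a square matrix with at most $m_0^\ell$ rows, has spectral norm at most $1$. So over the originals,
\begin{equation}
\label{eq:empcert}
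\avg\inner{v,f}^{2\ell}\preceq\bigl((2\ell-1)!!+1\bigr)\norm v^{2\ell}\preceq(2\ell)^\ell\norm v^{2\ell}\;.
\end{equation}
Dropping the overwritten samples preserves this bound. Scaling by $\bar\pi_j^{-1/2}$ multiplies it by at most $(2/\alpha)^\ell$. Hence there is a matrix $Z^\star$ satisfying~\eqref{eq:s3}.

The average of $f$ over the originals has norm at most $\eps$. By~\eqref{eq:empcert} and H\"older's inequality, the originals that were overwritten contribute a vector of norm at most $\sqrt{2\ell}\,(2\eps)^{1-1/(2\ell)}$ to this average. After scaling,
\[
\norm{\avg w_n^\star\,u^\star\circ y_n(p)}\le4\sqrt{\ell/\alpha}\,(2\eps)^{1-1/(2\ell)}\;,
\]
which is~\eqref{eq:s2}. Finally, for $j\in\Gamma(A\cap W)$ we have $\avg\chi_{nj}-4\eps\ge\pi_j-7\eps\ge\bar\pi_j/2$. \qed

\end{document}
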